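# SVARs with breaks in unknown coefficients: Global identification and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural breaks help to identify a structural vector autoregression (SVAR) when some coefficients are stable across regimes. The existing theory requires the researcher to name these coefficients, and it delivers local identification. We show that neither limitation is intrinsic. If the usual rank condition survives the deletion of any one row of coefficients, the reduced form generically determines which coefficients are stable, which are zero, and the shocks themselves, up to sign and order. This holds even if every shock variance changes at every break. We then find how much stability is needed. With $s$ regimes, $n$ shocks and about $\gamma n$ coefficients per shock, each stable with probability $\pi$ at each break, large systems have a sharp threshold at $\pi^*=s/(2\gamma(s-1))$. Above it, the model is globally identified although no restriction is specified. Below it, the model is not locally identified even if all the stable coefficients are revealed. With three regimes, any fraction below one quarter of the impact matrix may therefore change at each break, in random and unknown positions.

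## I Introduction

Identification through heteroskedasticity (Rigobon, 2003; Lanne and Lütkepohl, 2008) assumes that a break changes the size of the shocks but not their impact effects. Bacchiocchi and Fanelli (2015) and Bacchiocchi and Kitagawa (2024, henceforth BK) weaken this assumption. In their SVAR with breaks (SVAR-WB), the transmission of shocks may change too, provided that a specified list of coefficients does not.

That list is often the very thing in dispute. The debate on good luck versus good policy, for instance, is about which variances and coefficients changed. BK note that evidence of instability may discourage the use of stability restrictions, and their last two empirical specifications give up point identification to avoid them. They also argue that an SVAR-WB can be globally identified only if each regime is globally identified on its own.

This paper asks whether breaks identify the shocks when nobody knows which coefficients broke.

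Our first contribution is a rank condition under which they do (Theorem 1). It is the condition of BK, applied after deleting each row of coefficients in turn. The conclusion is global, and it holds against all other patterns of zero and stability restrictions at once. Changes in volatility are also separated from changes in transmission. The competing structures need not be sparse: it is enough to exclude numerical coincidences of measure zero.

The second contribution shows that this condition is asymptotically as weak as any condition can be (Theorem 2). For a randomly located set of stable coefficients, it holds as soon as their proportion exceeds the one required by the order condition. Local identification with known restrictions and global identification with unknown restrictions thus have the same threshold.

The third contribution is an estimator that finds the true restrictions with probability tending to one (Theorem 3).

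### I.1 Related literature

Rubio-Ramírez, Waggoner and Zha (2010, henceforth RWZ) study global identification under given zero restrictions. Magnusson and Mavroeidis (2014), Bacchiocchi and Fanelli (2015) and BK use given stability restrictions. Camehl and Woźniak (2025) let the data choose among exclusion patterns, using heteroskedasticity within regimes to identify the shocks. We have no such source of information: each regime is Gaussian and homoskedastic.

The closest results on unknown patterns concern zeros in a single regime. Ng, Zheng, Dong and Zhang (2023) prove uniqueness of the sparsest mixing matrix among those that can be permuted to triangular form. Abrahamsen and Rigollet (2018) treat sparse random mixing matrices. The idea that few mechanisms change between environments is used for acyclic causal graphs by Perry, von Kügelgen and Schölkopf (2022). Our matrices can be dense and non-recursive in every regime, and a positive fraction of their entries can change.

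Several proof ideas come from elsewhere. Comparing tangent spaces at a generic point is due to Connelly (2005) in rigidity theory. Gortler, Theran and Thurston (2019) reduce the recovery of an unknown graph to an equality of algebraic varieties, as we do for an unknown pattern. Deletion conditions that yield uniqueness appear in Anderson and Rubin (1956) and Tanigawa (2015). The count in Lemma 2 is related to that of Crawley-Boevey (1996).

Section II presents the model, Section III the identification results, and Section IV the estimator. Section V concludes. Proofs and examples are in the appendices.

## II Econometric framework

There are $s$ regimes with known dates, and break $p$ separates regimes $p$ and $p+1$. In regime $p$,
$$A_{p0}y_t=a_p+\sum_{k=1}^{l}A_{pk}y_{t-k}+\varepsilon_t,\qquad \varepsilon_t\sim N(0,I_n).$$
Write $A_{p+}=(a_p,A_{p1},\dots,A_{pl})$. Two structures are observationally equivalent if and only if, in each regime, one is obtained from the other by replacing $(A_{p0}',A_{p+}')$ with $(A_{p0}'Q_p,A_{p+}'Q_p)$ for an orthogonal $Q_p$.

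As in RWZ and BK, restrictions concern a $g\times n$ matrix $G_p=G(A_{p0}',A_{p+}')$.

**Condition 1.** The map $G$ is continuously differentiable with surjective derivative, its values have rank $n$, and $G(A_0'Q,A_+'Q)=G(A_0',A_+')Q$ for every orthogonal $Q$.

Examples are the impact matrix ($g=n$), the stacked responses at horizons $0,\dots,h$ with $h\le l$ ($g=n(h+1)$), and the matrix of all structural coefficients ($g=n(l+1)+1$).

We write
$$G_p=C_p\Lambda_p,$$
where $C_p$ describes transmission and the positive diagonal matrix $\Lambda_p$ describes the scales of the shocks. Two specifications of the set $\mathcal L$ of admissible $\Lambda=(\Lambda_1,\dots,\Lambda_s)$ are treated together.

- Under *fixed scales*, $\Lambda_p=I_n$ for all $p$. This is the model of BK.
- Under *free scales*, $\Lambda_1=I_n$ and the other $\Lambda_p$ are unrestricted. Identification through heteroskedasticity is the special case $C_1=\dots=C_s$.

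Products of $s$-tuples, such as $C\Lambda$ and $GQ$, are taken regime by regime. The tuple
$$\omega(G)=(G_1G_1',\dots,G_sG_s')$$
is a function of the reduced form, and $\omega(\tilde G)=\omega(G)$ if and only if $\tilde G=GQ$ with each $Q_p$ orthogonal. As $G_p$ has rank $n$, it determines the rotation of all the structural parameters of its regime. Identification can therefore be studied in terms of $\theta=(C,\Lambda)$. Null sets of $\theta$ correspond to null sets of structural parameters because $G$ is a submersion.

## III Theory of identification

### III.1 Identifying restrictions

**Definition 1 (Pattern).** A pattern $S$ assigns to each cell $(i,j)$ a subspace $S_{ij}\subset\mathbb R^s$ defined by equations of the form $c_p=0$ or $c_p=c_q$. Let
$$L_S=\{C:(C_{1,ij},\dots,C_{s,ij})\in S_{ij}\text{ for all }i,j\}.$$
The number of restrictions is $f(S)=sgn-\dim L_S$. The parameter space $\Theta_S$ consists of the points of $L_S\times\mathcal L$ at which every $C_p$ has rank $n$.

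A *stability pattern* uses only equations $c_p=c_{p+1}$. It is described by the sets $\sigma_{ij}\subset\{1,\dots,s-1\}$ of breaks at which cell $(i,j)$ is stable.

Regimes $p$ and $q$ are *tied* for shock $j$ if some $S_{ij}$ implies $c_p=c_q$ without implying $c_p=0$. The shock is *linked* if its ties connect all the regimes.

A *relabelling* replaces $(C_p,\Lambda_p)$ by $(C_pP,P'\Lambda_pP)$, with the same signed permutation matrix $P$ in all regimes, and permutes the columns of $S$ accordingly. When the pattern is unknown, identification up to relabelling is the most one can obtain.

### III.2 Conditions for identification

Let $H_1,\dots,H_s$ be skew-symmetric and $D_1,\dots,D_s$ diagonal, with $D=0$ under fixed scales and $D_1=0$ under free scales. Consider the following $f(S)$ linear equations in $(H,D)$:
$$CK\in L_S,\qquad K_p=\Lambda_pH_p\Lambda_p^{-1}+D_p. \tag{1}$$
Under fixed scales, the rank condition of BK (Theorem 5) says that (1) has only the zero solution. Each equation in (1) concerns a single row $i\in\{1,\dots,g\}$.

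**Definition 2 (Row-deletion condition).** The pattern $S$ satisfies the row-deletion condition if, for every $i$, there is a point of $L_S\times\mathcal L$ at which the equations of (1) for the rows other than $i$ have only the zero solution.

The coefficients of (1) are rational in $\theta$, so each of these ranks is maximal outside a proper algebraic subset. The condition can therefore be checked, with probability one, by computing $g$ ranks at one random point.

Appendix A specifies an exceptional subset of each $\Theta_S$, contained in a proper algebraic subset and hence of measure zero. The remaining points are called *generic*.

**Theorem 1 (Global identification with an unknown pattern).** *Let $S$ satisfy the row-deletion condition and let $\theta\in\Theta_S$ be generic. Let $\tilde S$ be any pattern, and let $\tilde\theta\in\Theta_{\tilde S}$ be observationally equivalent to $\theta$, with $\tilde G=GQ$. Suppose that either*

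*(a) $\tilde\theta$ is generic in $\Theta_{\tilde S}$, or*

*(b) $f(\tilde S)\ge f(S)$.*

*Then every $Q_p$ is a signed permutation matrix. If every shock is linked in $S$, which is automatic under free scales, then $(\tilde S,\tilde\theta)$ is a relabelling of $(S,\theta)$.*

*Proof.* See the appendix.

Part (a) involves no preference for parsimony. Once a null set is removed from each pattern, no other structure, with any number of restrictions, reproduces the reduced form. Part (b) says how to find the truth: among all the structures that fit, it satisfies the most restrictions.

**Remark 1.** The theorem also covers a known pattern, by taking $\tilde S=S$. Under fixed scales no two shocks have identical restrictions, since a common rotation of the two would solve (1). For linked shocks, a sign normalization then gives global identification in the usual sense. This occurs without any restriction within regimes, so global identification of the individual regimes is not necessary, contrary to the argument in Section III.3 of BK.

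The next criterion can be checked by counting. For a stability pattern, let $Z_{pj}=\{i:p\in\sigma_{ij}\}$.

**Corollary 1.** *Suppose that $|Z_{pj}|\ge n+1$ for every break $p$ and shock $j$. Suppose also that, at one break $p$, the following hold for every $j$:*

*(i) $|Z_{pj}|\ge 2n$;*

*(ii) for each nonempty set $J$ of shocks other than $j$, at least $|J|+1$ rows in $Z_{pj}$ change at that break in some column of $J$.*

*Then the row-deletion condition holds under both fixed and free scales.*

*Proof.* See the appendix.

### III.3 How much stability is needed

Corollary 1 is not sharp, and it does not cover the impact matrix alone. To find the true limit, let the stable coefficients be located at random.

Fix $s\ge2$ and a distribution $\nu$ on the subsets of $\{1,\dots,s-1\}$. Assume that $\nu$ gives positive probability to the empty set and to the full set, and that each break belongs to the random set with the same probability $\pi$. Draw the sets $\sigma_{ij}$ independently from $\nu$. This covers coefficients that change independently at each break. It also covers the case in which some coefficients never change and the others always do.

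**Theorem 2 (Sharp threshold).** *Let $n\to\infty$, with $g\ge n$ and $g/n\to\gamma\in[1,\infty)$, and put*
$$\pi^*=\frac{s}{2\gamma(s-1)}.$$
*Under both fixed and free scales, the following hold with probability tending to one.*

*(i) If $\pi>\pi^*$, the row-deletion condition holds and every shock is linked. Hence the pattern, the coefficients and the scales are globally identified up to relabelling, in the sense of Theorem 1.*

*(ii) If $\pi<\pi^*$, almost no point of $\Theta_S$ is locally identified, even when $S$ is known.*

*Proof.* See the appendix.

The critical fraction of coefficients that may change at each break is $1-\pi^*$:

| Coefficients in $G_p$ | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|
| Impact responses ($\gamma=1$) | $0$ | $1/4$ | $1/3$ |
| Responses at horizons 0 and 1 ($\gamma=2$) | $1/2$ | $5/8$ | $2/3$ |
| Structural coefficients, six lags ($\gamma=7$) | $6/7$ | $25/28$ | $19/21$ |

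The first row measures how far the assumption behind identification through heteroskedasticity can be relaxed. From three regimes onwards, a constant impact matrix can be replaced by one whose entries are mostly constant, in unknown positions.

## IV Estimating the pattern and the structural parameters

Let $\omega_0$ be the true value of $\omega(G)$. Let $\hat\omega$ be computed from the reduced-form estimates, for example at the Cholesky rotation, and suppose that $\hat\omega-\omega_0=O_p(T^{-1/2})$, where $T$ is the sample size. Let $\mathcal L_0$ consist of the $\Lambda\in\mathcal L$ with diagonal entries in $[1/\bar\lambda,\bar\lambda]$, and assume that it contains the true value. Choose $(\hat S,\hat C,\hat\Lambda)$ to minimize
$$T\,\|\hat\omega-\omega(C\Lambda)\|^2-c_Tf(\tilde S) \tag{2}$$
over all patterns $\tilde S$ and all $(C,\Lambda)\in L_{\tilde S}\times\mathcal L_0$. Here $c_T\to\infty$ and $c_T/T\to0$.

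**Theorem 3.** *Fix $n$, $g$ and $s$. Suppose that the true pattern $S$ satisfies the row-deletion condition, every shock is linked, and the true $\theta$ is generic. Then, after relabelling, $\Pr(\hat S=S)\to1$ and $\hat\theta-\theta=O_p(T^{-1/2})$.*

*Proof.* See the appendix.

Consequently, any estimator or confidence set computed under $\hat S$ coincides, with probability tending to one, with the one computed under the true restrictions. This statement is pointwise. It is not uniform over breaks whose size tends to zero.

## V Conclusion

Stable coefficients can identify an SVAR globally without being specified in advance, and in large systems with randomly located changes, not knowing them leaves the identification threshold unchanged. Economic reasoning is still needed to name the shocks.

The row-deletion condition is sufficient for a given pattern, and we do not claim that it is necessary. Minimizing (2) is a combinatorial problem. Efficient algorithms and inference that is uniform over small breaks remain open.

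## Appendix A Proofs

### A.1 Generic points

Let $\mu_S(C,\Lambda)=\omega(C\Lambda)$ on $L_S\times\mathcal L$, and let $\mathcal V_S$ be the complex Zariski closure of its image. Since $\mu_S$ is polynomial, $\mathcal V_S$ is irreducible and its dimension is the maximal rank of $d\mu_S$. At every $\theta$, the image of $d\mu_S$ lies in the Zariski tangent space of $\mathcal V_S$ at $\mu_S(\theta)$.

Call $\theta\in\Theta_S$ *generic* if:

- **(G1)** the image of $d\mu_S(\theta)$ spans this tangent space;
- **(G2)** for every pattern $\tilde S$, $\mu_S(\theta)\in\mathcal V_{\tilde S}$ implies $\mathcal V_S\subset\mathcal V_{\tilde S}$;
- **(G3)** each of the $g$ systems in Definition 2 attains its maximal rank at $\theta$.

Each requirement fails only within a proper algebraic subset. Indeed, (G1) holds whenever $d\mu_S(\theta)$ has maximal rank and $\mu_S(\theta)$ is a smooth point of $\mathcal V_S$, and (G2) involves finitely many patterns.

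### A.2 Proof of Theorem 1

*Step 1: the two varieties coincide.* Since each $G_p$ has full column rank, the kernel of $d\omega_G$ is $\{GH:H_p\text{ skew-symmetric}\}$. The derivative of $\mu_S$ in the direction $(\dot C,\Lambda D)$, with $\dot C\in L_S$, is
$$d\omega_G\big((\dot C+CD)\Lambda\big).$$
If it vanishes, then $C(\Lambda H\Lambda^{-1}-D)=\dot C\in L_S$ for some $H$. The row-deletion condition and (G3) give $H=D=0$, and so $\dot C=0$. Thus $d\mu_S(\theta)$ is injective and
$$\dim\mathcal V_S=\dim L_S+\dim\mathcal L. \tag{3}$$

By (G2), $\mathcal V_S\subset\mathcal V_{\tilde S}$. In case (a), the reverse inclusion follows from (G2) for $\tilde\theta$. In case (b), $\dim\mathcal V_{\tilde S}\le\dim L_{\tilde S}+\dim\mathcal L\le\dim\mathcal V_S$, and $\mathcal V_{\tilde S}$ is irreducible. In both cases $\mathcal V_S=\mathcal V_{\tilde S}$. By (3) and (G1),
$$\dim L_{\tilde S}\ge\dim L_S,\qquad \operatorname{im}d\mu_{\tilde S}(\tilde\theta)\subset\operatorname{im}d\mu_S(\theta). \tag{4}$$

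*Step 2: the restrictions agree row by row.* Let $L_S^i$ consist of the elements of $L_S$ that vanish outside row $i$, so that $L_S=\bigoplus_iL_S^i$. Take $X\in L_{\tilde S}^i$. The vector
$$d\omega_{\tilde G}(X\tilde\Lambda)=d\omega_G(X\tilde\Lambda Q')$$
belongs to the image of $d\mu_{\tilde S}(\tilde\theta)$. By (4), there are $\dot C\in L_S$ and $(H,D)$ such that
$$X\tilde\Lambda Q'=(\dot C+CD)\Lambda+GH=(\dot C+CK)\Lambda.$$
The left side vanishes outside row $i$. On all other rows, therefore, $CK=-\dot C$ satisfies the restrictions of $S$. The row-deletion condition gives $K=0$, whence $L_{\tilde S}^i\tilde\Lambda Q'\subset L_S^i\Lambda$. Summing dimensions over $i$ and using (4), all these inclusions are equalities.

Identify row $i$ of an $s$-tuple with a row vector in $\mathbb R^{sn}$, and view $Q$ as a block-diagonal matrix. With $E_i=L_S^i\Lambda$ and $\tilde E_i=L^i_{\tilde S}\tilde\Lambda$, we have proved that
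$$\tilde E_i=E_iQ\qquad\text{for all }i. \tag{5}$$

*Step 3: each $Q_p$ is a signed permutation.* Let $P_i$ be the orthogonal projector onto $E_i$. Let $\mathcal C$ be the algebra of matrices $\operatorname{diag}(Y_1,\dots,Y_s)$, with $n\times n$ blocks, that commute with every $P_i$. It is closed under transposition.

Suppose that $H\in\mathcal C$ is skew-symmetric. Row $i$ of $G$ lies in $E_i$, and hence so does row $i$ of $GH$. Thus $(H,0)$ solves (1), and $H=0$. Applying this to $Y-Y'$ shows that every $Y\in\mathcal C$ is symmetric. So $\mathcal C$ is commutative, because $YZ=(YZ)'=ZY$.

The symmetric matrices $\Pi_j=I_s\otimes e_je_j'$ preserve every $E_i$ and every $\tilde E_i$. By (5), both $\Pi_j$ and $Q\Pi_kQ'$ belong to $\mathcal C$. Hence $Q_pe_ke_k'Q_p'$ commutes with every $e_je_j'$, and so it is diagonal. Thus $Q_pe_k$ is a signed coordinate vector.

*Step 4: the permutations coincide.* The entries of $P_i$ are indexed by pairs $((p,j),(q,k))$. They are nonnegative, and they vanish if $j\ne k$. More precisely, on each class of regimes that $S_{ij}$ sets equal but not zero, $P_i$ equals $\lambda\lambda'/\|\lambda\|^2$, where $\lambda$ lists the scales of shock $j$ in that class. All other entries are zero. The projector $Q'P_iQ$ onto $\tilde E_i$ has the same form.

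Suppose that $p$ and $q$ are tied for shock $j$ through row $i$. Write $Q_pe_k=\pm e_j$ and $Q_qe_{k'}=\pm e_j$. The $((p,k),(q,k'))$ entry of $Q'P_iQ$ is a positive number times the product of the two signs. So $k=k'$ and the signs agree. If all shocks are linked, it follows that $Q_1=\dots=Q_s$.

After relabelling we may then take $Q=I$. The two structures have the same projectors. These determine the pattern and the ratios of scales between tied regimes. As the shocks are linked and $\Lambda_1=\tilde\Lambda_1=I_n$, we obtain $\tilde\Lambda=\Lambda$, and then $\tilde C=C$.

Finally, suppose that scales are free and shock $j$ is not linked. Set $D_{p,jj}=1$ on a connected component of regimes that does not contain regime 1, and set all other entries of $D$ to zero. Then $(0,D)$ is a nonzero solution of (1), which is impossible. ∎

### A.3 Proof of Corollary 1

Take $\Lambda=I$ and delete any row. At the distinguished break $p$, let $\Delta=C_{p+1}-C_p$, and let $Z$ be what remains of $Z_{pj}$. Since $\Delta[Z,j]=0$, the equations for shock $j$ are
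$$C_p[Z,\cdot]\,(K_{p+1}-K_p)e_j+\Delta[Z,-j]\,(H_{p+1}e_j)_{-j}=0.$$
The entries of $C_p$ and the changing entries of $\Delta$ vary freely. By (ii) and Hall's theorem, the $n-1$ columns of $\Delta[Z,-j]$ can be matched to distinct rows through changing entries. By (i), at least $n$ other rows remain for the columns of $C_p[Z,\cdot]$. The combined matrix therefore has full column rank for almost all $C$. Hence $K_{p+1}=K_p$ and $H_{p+1}=H_p=0$.

Suppose next that $H_q=0$ and $q<s$. The equations at break $q$ read $C_{q+1}[Z,\cdot](K_{q+1}-K_q)e_j=0$, now with $Z$ the remainder of $Z_{qj}$. As $|Z|\ge n$, they give $K_{q+1}=K_q$ for almost all $C$. The same argument works backwards. All the $K_q$ are thus equal and diagonal, and $D_1=0$ makes them zero. ∎

### A.4 Proof of Theorem 2

*Part (ii).* By the law of large numbers, $f(S)=(\pi+o_p(1))(s-1)gn$. With probability tending to one this is less than $sn(n-1)/2$. In that event,
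$$\dim L_S>s\big(gn-n(n-1)/2\big)=\operatorname{rank}d\omega_G.$$
For each fixed $\Lambda$, the constant rank theorem shows that the map $C\mapsto\omega(C\Lambda)$ on $L_S$ has a fibre of positive dimension through almost every point.

*Part (i).* We first construct a block-diagonal point at which all solutions of (1) are sparse. We then show that a perturbation removes them.

If $\gamma=1$, put $\gamma_0=1$. In this case $s\ge3$, because $\pi^*<\pi<1$. If $\gamma>1$, choose $\gamma_0\in(1,\gamma)$ close to $\gamma$. In both cases we can arrange that
$$\pi\gamma_0>\frac{s}{2(s-1)}. \tag{6}$$
All dimensions below are dimensions of real semialgebraic sets.

**Lemma 1.** *Let $\Phi(x,y)$ be a bilinear map between finite-dimensional real vector spaces, and let $\kappa(x)=\operatorname{rank}\Phi(x,\cdot)$. Suppose that the nonzero $x$ can be divided into finitely many semialgebraic pieces, on each of which $\kappa$ is constant and larger than the dimension of the piece. Then $\Phi(\cdot,y)$ is injective for almost all $y$.*

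*Proof.* Let $y$ range over a space of dimension $N$. Over a piece $\mathcal X$, the set of pairs with $\Phi(x,y)=0$ has dimension $\dim\mathcal X+N-\kappa<N$. Its projection on the space of $y$ is a null set. ∎

The next lemma is where the constant $\pi^*$ arises.

**Lemma 2.** *Let $w,\bar w\in\{M,M+1\}$. For $p=1,\dots,s$, let $A_p$ be $(\lfloor\gamma_0w\rfloor-1)\times w$ and let $B_p$ be $\lfloor\gamma_0\bar w\rfloor\times\bar w$. Consider the following equations in $\bar w\times w$ matrices $X_p$:*
$$(B_{p+1}X_{p+1}-B_pX_p)_{ij}=0\quad\text{for }p\in\sigma_{ij}, \tag{7}$$
$$(A_{p+1}X_{p+1}'-A_pX_p')_{ik}=0\quad\text{for }p\in\sigma^*_{ik}, \tag{8}$$
*where all the sets $\sigma_{ij},\sigma^*_{ik}$ are independent with law $\nu$. With probability at least $1-\delta_M$, the only solution is $X=0$ for almost all $(A,B)$. Here $\delta_M=c_1e^{-c_2M}$, with $c_1,c_2>0$ independent of $M$.*

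*Proof.* Let
$$\alpha(m)=m^{-1}\,\mathbb E\min\{\operatorname{Bin}(\lfloor\gamma_0m\rfloor,\pi),\,m\}.$$
Then $\alpha(m)\to\min(\pi\gamma_0,1)$, and this limit is at least $s/(2(s-1))$. By (6), we can fix $m_0$ such that
$$\frac{s-1}{s}\big(\alpha(m)+\pi\gamma_0\big)>1\qquad\text{for }m\in\{m_0,m_0+1\}. \tag{9}$$

It suffices to find one suitable $(A,B)$, and we may assume that $M$ is large. Take all $B_p$ equal to one block-diagonal matrix. Each diagonal block has $m\in\{m_0,m_0+1\}$ columns and $\lfloor\gamma_0m\rfloor$ rows, any $m$ of which are independent. Leftover rows are zero. The system splits into one system for each diagonal block $B$, with unknowns $X_p$ of size $m\times w$. By a union bound it is enough to treat one of them.

Let $V=V_1\times\dots\times V_s$ be a product of subspaces of $\mathbb R^m$, with $R=\dim V\ge1$. Let $\rho_j(V)$ and $\rho_i^*(V)$ be the respective ranks on $V$ of the maps
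$$x\mapsto\big((Bx_{p+1}-Bx_p)_i\big)_{i,\ p\in\sigma_{ij}},\qquad x\mapsto\big((x_{p+1}-x_p)_k\big)_{k,\ p\in\sigma^*_{ik}}.$$

Choose a regime $o$ for which $\dim V_o$ is smallest, and set $x_o=0$. Pair each break with its adjacent regime farther from $o$. Both maps become block triangular, with one diagonal block for each regime $q\ne o$. Their ranks are at least the sums of the ranks of these blocks.

For the second map, fix $\dim V_q$ coordinates that are independent on $V_q$. Each is selected with probability $\pi$, so the block has expected rank at least $\pi\dim V_q$.

For the first map, condition on the number $z$ of selected rows of $B$. A uniformly chosen subset of $\min(z,m)$ of them has the same law as a uniform subset of that size within a uniform set of $m$ rows. Any $m$ rows contain $\dim V_q$ rows that are independent on $V_q$. Averaging over $z$, the block has expected rank at least $\alpha(m)\dim V_q$.

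Since $R-\dim V_o\ge(s-1)R/s$, we obtain
$$\mathbb E\rho_j(V)\ge\alpha(m)\tfrac{s-1}{s}R,\qquad \mathbb E\rho^*_i(V)\ge\pi\tfrac{s-1}{s}R. \tag{10}$$

The vectors $(\sigma_{ij})_i$ are i.i.d. over $j$, and take values in a finite set that does not depend on $M$. The same holds for the vectors $(\sigma^*_{ik})_k$ over $i$. For any $\eta>0$, both empirical distributions are within total variation distance $\eta$ of their laws, except with probability exponentially small in $M$. All the ranks lie in $[0,R]$. For small $\eta$ and large $M$, (9) and (10) then give, simultaneously for every $V$,
$$\sum_j\rho_j(V)+\sum_i\rho^*_i(V)\ge(1+\eta)wR>wR+sm^2. \tag{11}$$

Apply Lemma 1 with $x=X$ ranging over the solutions of (7), $y=A$, and $\Phi$ given by (8). Let $V_p$ be the column space of $X_p$. As the $i$-th rows of the $A_p$ vary, their images under the $X_p$ fill $V$. Thus $\kappa(X)=\sum_i\rho_i^*(V)$.

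Divide the nonzero $X$ according to $R$ and the two sums in (11). The possible $V$ form a set of dimension at most $sm^2$. Given $V$, the $j$-th columns of the $X_p$ jointly lie in a space of dimension $R-\rho_j(V)$. Each piece therefore has dimension at most $sm^2+wR-\sum_j\rho_j(V)$, which is less than $\kappa$ by (11). ∎

We return to the theorem. Fix the deleted row. We show that, with probability $1-o(1/n)$, the remaining equations of (1) have only the zero solution at some point with $\Lambda=I$. We allow for $D$ throughout. A union bound over the $g$ rows then proves the row-deletion condition under both specifications of the scales. By the end of the proof of Theorem 1, it also shows that every shock is linked.

Put $\beta=\pi\nu(\emptyset)/8$, and fix $M\ge6$ so large that
$$48\,s(M+1)\delta_M\le\beta. \tag{12}$$

*Step 1: a partition into blocks.* Generate the pattern in two stages. First mark each cell independently with probability $\epsilon=1/\log n$. Then draw independent sets $\bar\sigma_{ij}$ from $(\nu-\epsilon\mathbf 1_{\{\emptyset\}})/(1-\epsilon)$, which is a probability law for large $n$ and converges to $\nu$. Put $\sigma_{ij}=\emptyset$ on marked cells and $\sigma_{ij}=\bar\sigma_{ij}$ elsewhere.

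Divide the columns into $b=\lfloor n/M\rfloor$ blocks. Fewer than $M$ blocks have $M+1$ columns, and the others have $M$. A block with $w$ columns is to receive $\lfloor\gamma_0w\rfloor$ rows, with one exception: if $\gamma=1$, one block of $M$ columns is called *short* and receives $M-1$ rows. The other blocks are *ordinary*. For large $n$ there are enough undeleted rows. Fix exactly as many as are needed, say $N$.

We assign the rows so that every cell whose row and column belong to the same block is marked. A given row is suitable for a given block with probability at least $\epsilon^{M+1}$, independently over rows and blocks. By Hall's theorem, an assignment exists unless there are $x$ slots and $y=N+1-x$ rows with no suitable pair. These slots lie in at least $x/(\gamma_0(M+1))$ blocks. The probability of failure is therefore at most
$$\sum_{x=1}^{N}N^{2\min(x,y)}\exp\Big(-\frac{\epsilon^{M+1}xy}{\gamma_0(M+1)}\Big)=o(1/n).$$

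Choose the assignment using the marks only. Choose in the same way a *reserved row* $i_a$ in each ordinary block $a$, and a division of the ordinary blocks into two halves of nearly equal size.

Let $C_p^0$ have algebraically independent entries in the diagonal blocks, jointly over $p$, and zeros elsewhere. Since the diagonal blocks are marked, $C^0\in L_S$.

The cells of a pair $\{a,c\}$ of distinct blocks are those with a row in one block and a column in the other. At $C^0$, their equations involve only the submatrices $H_p[c,a]$. For ordinary $c$, say that $(a,c)$ *succeeds* if these equations, formed with $\bar\sigma$, force $H_p[c,a]=0$ for all $p$ without using row $i_a$. If $a$ is short, all its rows may be used. This is exactly the system in Lemma 2. For large $n$ it fails with probability at most $2\delta_M$.

Call $\{a,c\}$ *good* if $a\ne c$, none of its cells is marked, and each of $(a,c)$ and $(c,a)$ succeeds whenever it is defined. All other pairs, including $\{a,a\}$, are *bad*. With probability $1-o(1/n)$:

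- **(P1)** Every block belongs to at most $6\delta_Mb$ bad pairs.
- **(P2)** For each half, each break $p$ and all distinct columns $j,k$, at least $\beta b$ blocks $a$ in that half form a good pair with the block of $j$ and satisfy $p\in\sigma_{i_aj}$ and $\sigma_{i_ak}=\emptyset$.

To see this, note that by Chernoff's bound every row and column has $o(n)$ marks. Given the marks, the pairs containing a fixed block fail independently, each with probability at most $4\delta_M$. This gives (P1). For (P2), Chernoff's bound gives at least $2\beta b$ blocks in the half with $p\in\bar\sigma_{i_aj}$ and $\bar\sigma_{i_ak}=\emptyset$. By (P1) and (12), at most $\beta b$ of them are lost to bad pairs.

*Step 2: perturbation.* For $K_p=H_p+D_p$ and $C\in L_S$, let $J(C)K$ list the quantities
$$(C_{p+1}K_{p+1}-C_pK_p)_{ij},\qquad p\in\sigma_{ij},$$
over the cells of good pairs. These are among the equations of (1), and they avoid the deleted row. The map $J(C^0)$ splits over the good pairs, and its kernel is
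$$F=\{K:K_p[a,c]=0\text{ for every }p\text{ and every good pair }\{a,c\}\}.$$
By (P1), for $K\in F$ each row and column of $K_p$ has at most $d=6\delta_Mb(M+1)$ positions that can be nonzero.

Define the bilinear map
$$\Phi(K,C)=J(C)K\ \bmod\ \operatorname{im}J(C^0),\qquad K\in F,\ C\in L_S.$$
If $\Phi(\cdot,C)$ is injective, then so is $J(C^0+\tau C)$ for small $\tau\ne0$. Otherwise there would be unit vectors $K_\tau$ with $J(C^0)K_\tau=-\tau J(C)K_\tau$ along a sequence $\tau\to0$. Any limit point would be a nonzero $K\in F$ with $\Phi(K,C)=0$.

It remains to verify the hypothesis of Lemma 1 for $\Phi$. Let $\kappa(K)=\operatorname{rank}\Phi(K,\cdot)$.

*Step 3: a lower bound on $\kappa$.* For an ordinary block $a$, put $U_a=\{k:\sigma_{i_ak}=\emptyset\}$. Let $W_{ap}$ be the set of columns $j$ such that $p\in\sigma_{i_aj}$ and the block of $j$ lies in the other half and forms a good pair with $a$. Let $r_a(K)$ be the rank of the map
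$$C\in L_S^{i_a}\ \longmapsto\ \big((C_{p+1}K_{p+1}-C_pK_p)_{i_aj}\big)_{p<s,\ j\in W_{ap}}. \tag{13}$$

Suppose that $C$ is supported on the reserved rows of one half and that $J(C)K=J(C^0)K^*$ for some $K^*$. Take a good pair with $a$ in that half and $c$ in the other. Within this pair, $J(C)K$ vanishes outside row $i_a$. Since $(a,c)$ succeeds, $K_p^*[c,a]=0$ for all $p$. So $J(C)K$ vanishes on the whole pair. Hence, for such $C$, $\Phi(K,C)=0$ forces all the quantities (13) of that half to vanish. It follows that $\kappa(K)$ is at least the sum of $r_a(K)$ over either half, and
$$\sum_a r_a(K)\le2\kappa(K). \tag{14}$$

Put $N_p=K_{p+1}-K_p$. Each of the $s$ matrices
$$K_1[U_a,W_{a1}],\qquad N_p[\cdot,W_{ap}]\quad(p=1,\dots,s-1) \tag{15}$$
has rank at most $r_a(K)$. For the first, restrict (13) to rows supported on regime 1 and the columns $U_a$. For the others, restrict it to rows that are constant across regimes.

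*Step 4: an upper bound on the dimension.* Use the free entries of $K_1,N_1,\dots,N_{s-1}$ as coordinates on $F$, identifying the $(j,k)$ and $(k,j)$ entries up to sign. Recall that $K_1$ has zero diagonal. At most $sM^2$ coordinates lie in the diagonal block of the short block. By (P2), every other coordinate occurs in (15) for at least $\beta b$ blocks $a$.

Divide $F\setminus\{0\}$ into pieces on which $\kappa$ and all the $r_a$ are constant. If a piece has dimension $h$, its projection on some set of $h$ coordinates has nonempty interior.

A matrix of rank $r$ is a rational function of $r$ of its rows and $r$ of its columns that meet in a nonsingular submatrix. So, on the piece, the matrices (15) of block $a$ range over a set of dimension at most $2sdr_a$. They can therefore contain at most $2sdr_a$ of the $h$ chosen coordinates. Summing over $a$ and using (14),
$$\beta b\,(h-sM^2)\le2sd\sum_ar_a\le4sd\,\kappa.$$
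By (12), this gives $h\le sM^2+\kappa/2$. Lemma 1 thus applies once we show that $\kappa(K)>2sM^2$ for every nonzero $K\in F$.

If $K$ has a nonzero coordinate outside the short diagonal block, then $r_a(K)\ge1$ for at least $\beta b$ blocks. By (14), $\kappa(K)\ge\beta b/2$, which tends to infinity. This completes the proof for $\gamma>1$.

*Step 5: the short block.* Let $\gamma=1$, so that $s\ge3$. Let $K\neq0$ be supported on the short diagonal block, and regard each $K_p$ as an $M\times M$ matrix. Let $A_p$ be the $(M-1)\times M$ short block of $C^0_p$, and let $u_p$ span its kernel. The vectors $u_p$ are in general position.

Let $c$ be an ordinary block with $M$ columns whose pair with the short block has no marks. Call $c$ a *probe of type $0$* if all cells of this pair are stable at all breaks. For a column $k$ of the short block, call $c$ a *probe of type $k$* if the same holds except that $\sigma_{i_ck}=\emptyset$. Each type has probability bounded away from zero. With probability $1-o(1/n)$, there are therefore more than $2sM^2$ probes of each type.

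Let $B_p$ be the diagonal block of a probe in $C^0_p$, and let $B_p^-$ be $B_p$ without its reserved row. We claim that
$$YA_p'=B_p^-W\ \text{ for all }p\quad\Longrightarrow\quad Y=0,\ W=0, \tag{16}$$
where $Y$ is $(M-1)\times M$ and $W$ is $M\times(M-1)$. If $Y$ and $W$ have ranks $r$ and $r'$, not both zero, each regime imposes
$$e=(M-1)(r+r')-rr'\ge(M-1)\max(r,r')>r+r'$$
independent conditions on $(A_p,B_p^-)$. The pairs $(Y,W)$ with these ranks form a set of dimension
$$r(2M-1-r)+r'(2M-1-r')\le2e+r+r'<3e\le se.$$
By Lemma 1, (16) holds for almost all coefficients. Being a rank condition, it holds for algebraically independent ones.

Suppose that $X_pA_p'=W$ and $B_p^-X_p=Y$ do not depend on $p$. By (16), $Y=0$ and $W=0$. The reserved row of $B_pX_p$ is then a multiple of $u_p'$, and its other rows vanish. This has two consequences.

First, a probe forms a good pair with the short block. Indeed, multiples of the $u_p$ that agree outside one column are all zero, and $B_p$ is invertible.

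Second, let $C\in L_S$ be supported on row $i_c$ and the columns of the short block, with entries $x_p'$ in regime $p$. If $\Phi(K,C)=0$, then there are scalars $\lambda_p$ such that
$$x_p'K_p+\lambda_pu_p'\ \text{ does not depend on }p, \tag{17}$$
except in column $k$ for a probe of type $k\neq 0$.

Say that a probe *detects* $K$ if $\Phi(K,C)\ne0$ for some such $C$. Suppose that, for each type, some probe does not detect $K$.

For type 0, take $x_p=x$ arbitrary. By (17), the rows of $K_p-K_q$ lie in the span of $u_p'$ and $u_q'$. The diagonal quadratic form $z'(D_p-D_q)z$ thus vanishes on $\{u_p,u_q\}^\perp$. This subspace has codimension two, so the form has at most four nonzero coefficients. As $M\ge6$, the subspace projects onto any four coordinates. Hence $D_p=D_q$, and $D=0$.

It follows that $K_p-K_q$ is skew-symmetric, and so is a multiple of $u_pu_q'-u_qu_p'$. For three distinct regimes, the three differences sum to zero, while the three matrices $u_pu_q'-u_qu_p'$ are independent. All the $K_p$ therefore equal one skew-symmetric matrix $H$.

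For type $k\ne0$, take $x_1=e_k$ and $x_p=0$ for $p\ge2$. Comparing regimes 2 and 3 in (17) gives $\lambda_2=0$. Hence $H_{kj}=z_k(u_1)_k(u_1)_j$ for all $j\ne k$ and some scalar $z_k$. Skew-symmetry gives $z_j+z_k=0$ for all $j\ne k$. Thus $z=0$ and $K=0$, a contradiction.

So all probes of some type detect $K$. Different probes affect different summands of the quotient by $\operatorname{im}J(C^0)$. Therefore $\kappa(K)>2sM^2$, as required. ∎

### A.5 Proof of Theorem 3

The map $\mu_{\tilde S}$ is proper on $L_{\tilde S}\times\mathcal L_0$, because a bound on $\omega(C\Lambda)$ bounds $C$. Its image is thus closed, and the minimum in (2) is attained. Add the constant $c_Tf(S)$ to (2). For the true pattern, the minimum is then $O_p(1)$.

If $f(\tilde S)<f(S)$, the minimum is at least $c_T$, which diverges.

Suppose that $f(\tilde S)\ge f(S)$ and $\tilde S$ is not a relabelling of $S$. Any preimage of $\omega_0$ has rank $n$ in each regime, so Theorem 1(b) shows that $\omega_0$ is outside the closed image of $\mu_{\tilde S}$. The minimum therefore grows at rate $T$.

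There are finitely many patterns, so $\hat S$ is a relabelling of $S$ with probability tending to one. On that event, after relabelling,
$$\|\mu_S(\hat\theta)-\omega_0\|\le2\|\hat\omega-\omega_0\|.$$
Properness and Theorem 1(b) give consistency up to relabelling. The injectivity of $d\mu_S(\theta)$, shown in Step 1 of the proof of Theorem 1, gives the rate. ∎

## Appendix B Examples

### B.1 A trivariate SVAR with one break

Let $n=3$, $s=2$ and $l\ge2$, and let $G_p$ contain the responses at horizons 0, 1 and 2, so that $g=9$. Suppose that three responses to each shock change at the break, in different rows for different shocks. Then $|Z_{1j}|=6=2n$, and each set $J$ of other shocks changes in $3|J|$ of these rows. Corollary 1 applies. One third of these responses and all three variances can change, and no response is zero. Generically, the reduced form still reveals which nine responses changed, and it identifies the three shocks in both regimes.

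### B.2 Triangular regimes

Let each impact matrix be triangular, with fixed scales and no restrictions across regimes. The model is globally identified when the pattern is known. But every ordering of the variables gives a triangular pattern that fits every reduced form, so the pattern cannot be learned. The hypothesis of Theorem 1 therefore cannot be replaced by the usual rank condition, or even by global identification under the known pattern.

### B.3 Two regimes and impact responses only

Let $s=2$ and $g=n$, with free scales. Any two positive definite matrices can be written as $CC'$ and $C\Lambda_2^2C'$. A pure change in volatility thus reproduces every change in the impact matrix. This explains the zero in the table of Section III.3. By Theorem 2, one further regime removes the obstruction in large systems.
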